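# When Is Every Critical Point the True Tensor? Landscape and Sampling Thresholds of Triple Nonconvex Nonsmooth Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple nonconvex nonsmooth rank (TNNR) minimization completes a third order tensor using adaptive weights on its Fourier slices and on the singular values within each slice. Its existing theory ends at convergence to a critical point. We give conditions under which that point is the true tensor. Consider an $n\times n\times n_3$ tensor of tubal rank $r$, incoherence $\mu$ and condition number $\kappa$. Suppose that the slice weights vary by at most a factor $A$ and that the singular value penalty has a finite slope ratio $B$. With high probability, $O(\kappa^2A^2B^4\mu rnn_3\log^5(2nn_3))$ random entries make the true tensor the only critical point of the interpolation problem. No incoherence constraint, rank estimate or special initialization is needed. The conclusion is stable under small noise and a small regularization parameter, and it survives additional entries revealed by an adversary. For long tubes and sparse sampling, the factor $A^2$ is necessary. The unsmoothed penalty used in the TNNR experiments has infinite slope ratios, and we treat its global minimizers separately. On tensors whose Fourier slices all have rank $r$, its exact recovery threshold is $rnn_3\min\{(n/r)^{9/23},n_3^{9/14}\}$ entries, up to logarithms and powers of $\mu$ and $\kappa$.

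## I. INTRODUCTION

A third order tensor can be recovered from few entries when its rank is low. In the tensor singular value decomposition (t-SVD) framework [2], rank is measured on the frontal slices of the Fourier transform along the third mode, and the convex surrogate is the tensor nuclear norm (TNN). For an incoherent $n\times n\times n_3$ tensor of tubal rank $r$, TNN minimization is exact from order $rnn_3$ random entries, up to logarithmic factors [3], [4]. For matrices, the optimal logarithmic factor was obtained recently [5], [6].

In practice the nuclear norm is often replaced by a concave function of the singular values, which is minimized by iterative reweighting [7], [8]. Yu [1] introduced TNNR by applying a further concave function to each slice, so that the slices also receive adaptive weights. That paper proves that an inertial reweighted iteration reaches a critical point. It leaves open whether the critical point, or even the global minimizer, is the tensor that produced the data.

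Three lines of work come close to this question.

- Recovery results for concave penalties rely on a null space property [9] or on restricted strong convexity [10], [11]. Entry sampling does not have these properties on all low rank matrices. The completion results of this kind therefore constrain the size of the entries and give approximate recovery.
- Landscape results for factorized completion [12], [13] add a regularizer that enforces incoherence, and they need a sample size at least quadratic in the rank. Additional adversarial observations can create spurious minima for these objectives [14]. Recent landscape results for matrix and tubal sensing [15], [16] concern other measurement models.
- The near-optimal nonconvex methods of [17], [18] are guarantees for particular algorithms, and do not describe the critical points of a spectral penalty.

Our contributions are as follows.

1. We prove that TNNR with finite slope ratios has no spurious critical points on incoherent tensors, at a sample size linear in the rank and polynomial in the slope ratios and the condition number. To our knowledge this is new even for matrices with the logarithmic or smoothed Schatten penalty. It turns the convergence theorem of [1] into a recovery theorem from every starting point.
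2. We show that the quadratic dependence on the range of the slice weights cannot be improved in general.
3. For nested power penalties and tensors with equal slice ranks, we find the sampling threshold for global minimizers, up to logarithms and powers of $\mu$ and $\kappa$. For the penalty used in [1], it exceeds the TNN threshold by a polynomial factor when $n/r$ and $n_3$ are polynomially large.

The main observation is that a Lagrange multiplier and the recovery error have disjoint supports. They are therefore orthogonal on each horizontal and lateral slice separately. These identities supply the incoherence control that is usually imposed by a constraint.

Section II fixes notation and Section III states the results. Section IV concludes, and the appendices contain the proofs.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations

Tensors $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ carry the entrywise inner product and the norm $\|\mathcal X\|_F$. Put
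$$n=\min\{n_1,n_2\},\qquad N=(n_1+n_2)^2n_3,\qquad L=\log N.$$
As in [1], $\bar X^{(k)}$ is the $k$th frontal slice of the unnormalized Fourier transform along the third mode. Its singular values are $\sigma_1^k\ge\dots\ge\sigma_n^k$.

The operator $P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

### B. Incoherence and block circulant matrices

Fix a nonzero tensor $\mathcal M$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be its largest and smallest nonzero singular values over all slices, and put $\kappa=\sigma_{\max}/\sigma_{\min}$. The random set $\Omega$ contains each entry independently with probability $p$. A *completion* on a mask is a tensor that agrees with $\mathcal M$ there.

**Definition II.1 (Leverage).** Let $\bar M^{(k)}=U_k\Sigma_kV_k^*$ be compact SVDs. The tensor $\mathcal M$ has leverage at most $\ell$ if, for all $i$ and $j$,
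$$\frac1{n_3}\sum_k\|U_k(i,:)\|^2\le\ell,\qquad \frac1{n_3}\sum_k\|V_k(j,:)\|^2\le\ell .$$

Standard $\mu$-incoherence at tubal rank $r$ gives $\ell=\mu r/n$.

In the proofs, a tensor $\mathcal X$ is represented by its *dilation*
$$X=\begin{pmatrix}0&\operatorname{bcirc}(\mathcal X)\\ \operatorname{bcirc}(\mathcal X)^*&0\end{pmatrix},$$
where $\operatorname{bcirc}$ is the block circulant matrix of [2]. Unless another size is given, matrices in the proofs consist of $(n_1+n_2)^2$ real circulant blocks of order $n_3$. The Fourier transform splits such a matrix into $n_3$ slices.

With $\tau=\operatorname{tr}/n_3$ and $|T|=(T^*T)^{1/2}$, define
$$\|T\|_F^2=\tau(T^*T),\qquad \|T\|_*=\tau|T|,\qquad \operatorname{rk}T=\operatorname{rank}(T)/n_3 .$$
The operator norm is $\|T\|$. Hölder's inequalities hold with this normalization, and $\|X\|_F^2=2\|\mathcal X\|_F^2$.

A *line* is one of the $n_1$ horizontal or $n_2$ lateral slices. Let $e_i$ be the coordinate projection onto line $i$, and let $D_S=\sum_{i\in S}e_i$. Every row of $T$ in line $i$ has Euclidean norm $\|e_iT\|_F$ and diagonal entry $\tau(e_iT)$.

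Let $\Pi$ project onto the range of $M$. Put $\Pi^\perp=I-\Pi$ and $T^\perp=\Pi^\perp T\Pi^\perp$. Definition II.1 says that $\tau(e_i\Pi)\le\ell$ for every line.

## III. RECOVERY BY TNNR MINIMIZATION

### A. Problem Formulation

The TNNR penalty is
$$\Phi(\mathcal X)=\sum_{k=1}^{n_3}\varphi\Big(\sum_{i=1}^n\psi(\sigma_i^k)\Big),\tag{1}$$
where $\varphi=\rho_2$ and $\psi=\rho_1\circ\rho$ in the notation of [1]. For a mask $\Omega'$ and noise $\mathcal N$, we consider
$$\min_{\mathcal X}\ \Phi(\mathcal X)\quad\text{subject to}\quad P_{\Omega'}(\mathcal X-\mathcal M)=0,\tag{2}$$
$$\min_{\mathcal X}\ \lambda\Phi(\mathcal X)+\|P_{\Omega'}(\mathcal X-\mathcal M-\mathcal N)\|_F^2 .\tag{3}$$

**Assumption III.1.** The functions $\varphi$ and $\psi$ are concave, increasing and continuously differentiable on $[0,\infty)$, and they vanish at zero. The slope ratios
$$A=\frac{\varphi'(0)}{\varphi'(\infty)},\qquad B=\psi'(0)\,\sup_{x>0}\frac{\min\{x,\sigma_{\max}\}}{x\psi'(x)}$$
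are finite.

The slope of $\psi$ may tend to zero. If $x\psi'(x)$ is nondecreasing, then $B=\psi'(0)/\psi'(\sigma_{\max})$. Table I gives examples, with $b>0$ and $0<q<1$.

**TABLE I. Slope ratios.**

| $\varphi(x)$ | $\psi(x)$ | $A$ | $B$ |
|---|---|---|---|
| $x$ | $x$ | $1$ | $1$ |
| $x$ | $\log(1+x/b)$ | $1$ | $1+\sigma_{\max}/b$ |
| $x$ | $(x+b)^q-b^q$ | $1$ | $(1+\sigma_{\max}/b)^{1-q}$ |
| $\rho(x)$, with $1\le\rho'\le K$ | $\rho(\rho(x))$ | $\le K$ | $\le K^2$ |

A feasible point of (2) is *critical* if some $\mathcal G\in\partial\Phi(\mathcal X)$ is supported on $\Omega'$. A point is critical for (3) if some $\mathcal G\in\partial\Phi(\mathcal X)$ satisfies
$$\lambda\mathcal G+2P_{\Omega'}(\mathcal X-\mathcal M-\mathcal N)=0 .$$
Local minimizers are critical. Our argument uses only the following property of the subgradient.

**Definition III.1 (Multiplier).** Let $A,B\ge1$. A real tensor $\mathcal G$ is an $(A,B)$-multiplier of $\mathcal X$ if there are SVDs $\bar X^{(k)}=\hat U_k\operatorname{diag}(\sigma_i^k)\hat V_k^*$, a number $\beta>0$, and weights $\alpha_k\in[1,A]$ that agree on conjugate slices, such that
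$$\bar G^{(k)}=\beta\alpha_k\hat U_k\operatorname{diag}(g_i^k)\hat V_k^*,\qquad 0\le g_i^k\le B,\qquad g_i^k\sigma_i^k\ge\min\{\sigma_i^k,\sigma_{\max}\}.$$

**Lemma III.1.** Under Assumption III.1, every $\mathcal G\in\partial\Phi(\mathcal X)$ is an $(A,B)$-multiplier of $\mathcal X$, and $\|\mathcal G\|_F\le n_3\sqrt n\,\varphi'(0)\psi'(0)$.

*Proof.* By [19], the function $\sum_i\psi(\sigma_i)$ is $\psi'(0)$ times the nuclear norm minus a differentiable convex function. The chain rule gives
$$\bar G^{(k)}=n_3\,\varphi'\Big(\sum_i\psi(\sigma_i^k)\Big)\hat U_k\operatorname{diag}(g_i^k)\hat V_k^*,$$
where $g_i^k=\psi'(\sigma_i^k)$ if $\sigma_i^k>0$, and $g_i^k\in[0,\psi'(0)]$ otherwise. Divide the slice weights by $\varphi'(\infty)$ and the $g_i^k$ by $\psi'(0)/B$. The norm bound follows from the same formula. ∎

### B. Critical Points

**Theorem III.1.** Let $\mathcal M$ have leverage at most $\ell$, let $A,B\ge1$, and suppose that
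$$p\ge C\kappa^2A^2B^4\,\ell\log^5N .\tag{4}$$
With probability at least $1-N^{-10}$, the following holds for every mask $\Omega'\supseteq\Omega$ and every $\mathcal X$ that has an $(A,B)$-multiplier supported on $\Omega'$. If
$$\epsilon:=\|P_{\Omega'}(\mathcal X-\mathcal M)\|_F\le\sigma_{\max}\ell/\sqrt n,$$
then
$$\|\mathcal X-\mathcal M\|_F\le\sqrt{n/\ell}\;\epsilon .$$
In particular, $\epsilon=0$ implies $\mathcal X=\mathcal M$.

The weights in Definition III.1 need not be ordered or come from a penalty. The theorem therefore also covers other reweighting rules whose weights lie in these ranges.

**Corollary III.1.** Suppose that Assumption III.1 and (4) hold. On the same event, for every $\Omega'\supseteq\Omega$:

(i) $\mathcal M$ is the only critical point of (2).

(ii) Put $\epsilon_\lambda=\|P_{\Omega'}\mathcal N\|_F+\frac12\lambda n_3\sqrt n\,\varphi'(0)\psi'(0)$. If $\epsilon_\lambda\le\sigma_{\max}\ell/\sqrt n$, then every critical point of (3) lies within $\sqrt{n/\ell}\,\epsilon_\lambda$ of $\mathcal M$.

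(iii) Under the condition in (ii), every bounded sequence whose accumulation points are critical for (3) satisfies $\limsup_t\|\mathcal X^t-\mathcal M\|_F\le\sqrt{n/\ell}\,\epsilon_\lambda$.

*Proof.* The penalty is coercive, so (2) has a critical point. Lemma III.1 and Theorem III.1 give (i). At a critical point of (3), $\mathcal G$ is supported on $\Omega'$ and $\epsilon\le\epsilon_\lambda$, which gives (ii). Part (iii) follows by compactness. ∎

By [1, Theorem III.2], the inertial TNNR iteration produces a sequence as in (iii) from any starting point. That theorem takes $\rho_1=\rho_2=\rho$ with a positive Lipschitz derivative, a coercive objective, and parameters satisfying [1, Assumption III.4]. Without noise, the limiting error is thus $O(\lambda)$ as $\lambda\to0$.

**Remark III.1.** We may take $\ell$ as large as (4) permits. The stability constant is then of order $\kappa AB^2L^{5/2}\sqrt{n/p}$. The factor $\sqrt{n/p}$ also appears in the bound of Candès and Plan for the convex program [20].

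**Remark III.2.** Some condition on the slope of $\psi$ is needed. Let $n_3=1$ and $\ell<1/2$, and let $\psi$ be constant on $[\sigma_{\min}/2,\infty)$, as the SCAD and minimax concave penalties can be. Add a large number to one missing entry of $\mathcal M$. One singular value becomes large, and the others approach those of $\mathcal M$ with that row and column deleted. All nonzero singular values then exceed $\sigma_{\min}/2$. This false completion is critical, with $\mathcal G=0$.

### C. The Sampling Cost of the Slice Weights

In this subsection $n_1=n_2=n$, $\Omega'=\Omega$, and every Fourier slice of $\mathcal M$ has rank $r$. Write $\ell=\mu r/n$. The *oversampling factor* $\xi=pn/r$ is the expected number of observations divided by $rnn_3$.

**Theorem III.2.** Suppose that all nonzero singular values of $\mathcal M$ equal one, and let $A\ge1$. There is a penalty (1) with slope ratios $A$ and $B=1$ for which the following holds. If $n_3\ge CL^2$, $p\le c/L$ and $\xi\le cA^2$, then with probability at least $0.9$, problem (2) has a global minimizer, and hence a critical point, different from $\mathcal M$.

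Such tensors exist with bounded $\mu$, so the factor $A^2$ in (4) is optimal.

We now turn to the nested power penalties
$$\Phi_{q,\nu}(\mathcal X)=\sum_k\Big(\sum_i(\sigma_i^k)^q\Big)^\nu,\qquad 0<q\le1,\quad 0<\nu<1,$$
which do not satisfy Assumption III.1. Define
$$\gamma=\frac1{\nu(1-q/2)},\qquad \xi_\star=\min\Big\{(n/r)^{\frac{1-\nu}{1-q\nu/2}},\ n_3^{(1-\nu)\gamma}\Big\}.$$

**Theorem III.3.** There is a constant $C_0$, depending only on $q$ and $\nu$, with the following properties.

(i) If $\xi\ge C_0\mu\kappa^{2\gamma}L^5\xi_\star$, then with probability at least $1-N^{-10}$, $\mathcal M$ is the unique global minimizer of (2) with $\Phi=\Phi_{q,\nu}$.

(ii) If $1\le\xi\le\xi_\star/\big(C_0(\kappa L^3)^\gamma\big)$, then with probability at least $0.9$, some completion $\mathcal X$ satisfies $\Phi_{q,\nu}(\mathcal X)\le\frac12\Phi_{q,\nu}(\mathcal M)$.

In case (ii) with $\mathcal N=0$, every global minimizer of (3) also has at most half the penalty of $\mathcal M$, for every $\lambda>0$.

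The experiments in [1] use $\rho(x)=x^{2/3}$ in all three layers. This gives $q=4/9$, $\nu=2/3$ and
$$\xi_\star=\min\{(n/r)^{9/23},\ n_3^{9/14}\}.$$
For cubic tensors with bounded $r$, $\mu$ and $\kappa$, the global minimizer needs $n^{55/23}$ entries, whereas TNN needs $n^2$, both up to logarithms. The reason is that the outer function prefers a few slices of high rank to many slices of low rank.

## IV. CONCLUSION

For incoherent tensors and penalties with finite slope ratios, the true tensor is the only critical point of the TNNR interpolation problem at the sampling rate (4), which is linear in the rank. Slice weights of range $A$ cost a factor $A^2$ in the worst case. For unsmoothed nested powers, the cost at the global minimizer is the explicit factor $\xi_\star$.

We do not claim that the powers of $\kappa$, $B$ and $\log N$ are optimal. Theorem III.3 concerns global minimizers only, and does not say which local minimizer an iteration finds.

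## APPENDIX A: A NULL SPACE INEQUALITY AND A SCALING LEMMA

For a dilation $H$, define the *line norm*
$$\|H\|_{\mathcal L}=\min\Big\{\sum_i\|e_iR\|_F:\ H=R+R^*\Big\}.$$
This is the familiar sum of a row norm and a column norm. An optimal $R$ may be taken with its two diagonal blocks equal to zero. The Cauchy–Schwarz inequality gives
$$\|H\|_F\le2\|H\|_{\mathcal L},\qquad \|H\|_F^2\le2\|H\|_{\mathcal L}\max_i\|e_iH\|_F,\tag{5}$$
$$\|\Pi R\|_*\le\sum_i\|\Pi e_i\|_F\|e_iR\|_F\le\sqrt\ell\,\|H\|_{\mathcal L},\qquad \|\Pi H\Pi\|_*\le2\sqrt\ell\,\|H\|_{\mathcal L}.\tag{6}$$

Replacing $H$ by $DHD$, where $D=\sum d_ie_i$ and $0\le d_i\le1$, does not increase the line norm. If every nonzero entry of $H$ lies in a line of $S$, the choice $R=D_SH-\frac12D_SHD_S$ gives
$$\|H\|_{\mathcal L}\le\sqrt{|S|}\,\|H\|_F .\tag{7}$$

**Lemma A.1.** Let $\eta=C\sqrt{\ell L^5/p}$ and suppose that $\eta\le1/2$. With probability at least $1-N^{-10}$, every tensor $\mathcal H$ that vanishes on $\Omega$ satisfies
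$$\sqrt\ell\,\|H\|_{\mathcal L}\le\eta\|H^\perp\|_* .$$

The proof combines sample compression [21] with the matrix entropy potential under a diagonal constraint from Hazan, Kale and Shalev-Shwartz [22]. The Frobenius estimate in Step 3 is of the type known as an optimistic rate [23].

*Proof.* **Step 1: a family of sets that does not depend on $\Omega$.** Let $j$ and $\theta$ be powers of two with $1\le j\le2(n_1+n_2)$ and $1/N\le\theta\le3/j$. Consider pairs $x=(R,P)$ with $P\succeq0$ and $\tau(e_iP)\le1/j$ for all $i$. Put
$$z(x)=R\Pi+\Pi R^*+P,\qquad \Psi(x)=\ell\|R\|_F^2+\frac1j\,\tau\big(P\log(NP)-P+I/N\big).$$
The function $\Psi$ is nonnegative, strictly convex and coercive. For a tensor position $e$, write $z_e$ for the corresponding entry in the upper right block of $z$.

A *description* consists of $j$, $\theta$, a set $S$ of lines, and a feasible list of constraints of the forms $z_e\ge\theta$, $z_e\le-\theta$ or $z_e=0$. Its length $w$ is $|S|$ plus the number of constraints. Let $x$ minimize $\Psi$ under these constraints, and put
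$$\mathcal C=\{e:\ e\text{ lies in no line of }S,\ |z_e(x)|\ge\theta/2\}.$$

There are at most $CL^2(4N)^w$ descriptions of length $w$. A fixed set $\mathcal C$ misses $\Omega$ with probability at most $e^{-p|\mathcal C|}$. By a union bound, with probability at least $1-N^{-10}$, every description satisfies
$$\mathcal C\cap\Omega=\emptyset\quad\Longrightarrow\quad|\mathcal C|\lesssim(w+1)L/p .\tag{8}$$
We work on this event from now on.

**Step 2: progress of the potential.** Let $x'$ minimize $\Psi$ on a convex set of such pairs that contains $x$. We claim that, for every position $e$,
$$\Psi(x)-\Psi(x')\ge|z_e(x)-z_e(x')|^2/32 .\tag{9}$$

Let $\tilde x=(\tilde R,\tilde P)$ be the midpoint of $x$ and $x'$. Since $\Psi(x')\le\Psi(\tilde x)$, the left side is at least $\Psi(x)+\Psi(x')-2\Psi(\tilde x)$. This is the sum of the Bregman divergences of $x$ and $x'$ from $\tilde x$, and both are nonnegative.

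Expand the first divergence in eigenbases of $P$ and $\tilde P$, and use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. It is at least
$$\ell\|R-\tilde R\|_F^2+j^{-1}\|P^{1/2}-\tilde P^{1/2}\|_F^2 .$$
The rows of $\Pi$ have norm at most $\sqrt\ell$, and those of $P^{1/2}$ and $\tilde P^{1/2}$ have norm at most $j^{-1/2}$. Hence
$$\tfrac12|z_e(x)-z_e(x')|=|z_e(x)-z_e(\tilde x)|\le2\sqrt\ell\,\|R-\tilde R\|_F+2j^{-1/2}\|P^{1/2}-\tilde P^{1/2}\|_F .$$
This proves (9).

**Step 3: deleting a few lines.** Let $\mathcal H\ne0$ vanish on $\Omega$, and normalize it so that
$$\|H^\perp\|_*+2\sqrt\ell\,\|H\|_{\mathcal L}=1 .$$
Take an optimal $R$ for its line norm. Then
$$H=R\Pi+\Pi R^*+Z,\qquad Z=H^\perp+\Pi R\Pi^\perp+\Pi^\perp R^*\Pi .$$
Here $Z$ is a dilation, and $\|Z\|_*\le1$ by (6).

Let $S_j$ consist of the lines with $\sqrt\ell\,\|e_iR\|_F>1/j$ or $\tau(e_i|Z|)>1/j$. These sets increase with $j$, and they satisfy $S_1=\emptyset$ and $|S_j|<2j$. Put $Q_j=I-D_{S_j}$ and
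$$x_\star=\big(Q_jR,\ Q_j(Z+|Z|)Q_j\big).$$

The matrix $|Z|$ is block diagonal. Thus $x_\star$ is an admissible pair, and $z_e(x_\star)=\mathcal H_e$ at every position outside the lines of $S_j$. At those positions $|\mathcal H_e|\le3/j$.

The first component of $x_\star$ satisfies $\ell\|Q_jR\|_F^2\le1/j$. The second has $\tau$-trace at most one, and hence eigenvalues at most $n_3$. It follows that $\Psi(x_\star)\lesssim L/j$.

Fix $\theta$. Start with an empty list of constraints, and repeatedly examine the current minimizer at positions outside the lines of $S_j$.

- If $|\mathcal H_e|\ge\theta$ and $|z_e|<\theta/2$, add the constraint $\operatorname{sign}(\mathcal H_e)z_e\ge\theta$.
- If $e\in\Omega$ and $|z_e|\ge\theta/2$, add the constraint $z_e=0$.

The pair $x_\star$ satisfies every constraint that is added. By (9), each addition raises the minimum by at least $\theta^2/128$. The process therefore stops after $O(L/(j\theta^2))$ additions.

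The resulting set $\mathcal C$ misses $\Omega$ and contains every remaining position with $|\mathcal H_e|\ge\theta$. Since $j\le9/(j\theta^2)$, inequality (8) bounds the number of these positions by $CL^2/(pj\theta^2)$.

Now sum over the $O(L)$ values of $\theta$. Entries smaller than $2/N$ contribute $O(1/N)$ to the squared norm. For $H_j=Q_jHQ_j$ we obtain
$$\|H_j\|_F^2\lesssim L^3/(pj).$$

**Step 4: summation.** The difference $H_j-H_{2j}$ is a restriction of $H_j$, supported on the lines of $S_{2j}$. By (7), its line norm is $O(\sqrt{L^3/p})$. The same bound holds for $H_j$ itself once $j\ge n_1+n_2$.

Since $H_1=H$, telescoping gives $\|H\|_{\mathcal L}\lesssim\sqrt{L^5/p}$. Undoing the normalization,
$$\sqrt\ell\,\|H\|_{\mathcal L}\le\frac\eta2\big(\|H^\perp\|_*+2\sqrt\ell\,\|H\|_{\mathcal L}\big).$$
The last term can be absorbed because $\eta\le1/2$. ∎

The next lemma is a one-sided form of Sinkhorn scaling [24]. A related reweighting of rows appears in [25].

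**Lemma A.2.** For every dilation $H$ and $h>0$, there is $D=\sum d_ie_i$ with $0<d_i\le1$ such that $H'=DHD$ satisfies $\|e_iH'\|_F\le h$ for all $i$, with equality on $S=\{i:d_i<1\}$. Consequently,
$$h^2|S|\le\|H'\|_F^2\le2h\|H'\|_{\mathcal L}.\tag{10}$$

*Proof.* The function $\|DHD\|_F^2-4h^2\sum_i\log d_i$ attains its minimum on $(0,1]^{n_1+n_2}$. Its derivative with respect to $\log d_i$ is $4\|e_iH'\|_F^2-4h^2$. The optimality conditions give the first claim, and (5) gives (10). ∎

## APPENDIX B: PROOF OF THEOREM III.1

We use standard singular value inequalities [26], applied slice by slice. If $T=T_1+T_2$ and $T_2$ has rank $j$ in some slice, then $\sigma_{i+j}(T)\le\sigma_i(T_1)$ in that slice. Therefore
$$\|T\|_F^2\le\|T_1\|_F^2+\|T\|^2\operatorname{rk}T_2,\qquad \|T\|_*\le\|T_1\|_*+\min\big\{\|T\|\operatorname{rk}T_2,\ \|T\|_F\sqrt{\operatorname{rk}T_2}\big\}.\tag{11}$$

Work on the event of Lemma A.1 and normalize $\sigma_{\max}=1$. Put $H=X-M$ and $\delta=2\sqrt n\,\epsilon$. Let $E$ be the dilation of $P_{\Omega'}(\mathcal X-\mathcal M)$. Then $\|E\|_*\le\delta$, and $\|E\|_{\mathcal L}\le\delta$ by (7).

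Let $\alpha$ act as the scalar $\alpha_k$ on slice $k$. It commutes with all our matrices, so $\tau_\alpha(T)=\tau(\alpha T)$ is again a trace. We mark its norms with a subscript $\alpha$. On positive matrices, $\tau\le\tau_\alpha\le A\tau$, and (11) holds for $\tau_\alpha$ as well.

Write the dilation of the multiplier as $\beta\alpha G$. Definition III.1 gives
$$\|G\|\le B,\qquad GX=XG\succeq\min\{|X|,1\}.$$
The matrices $\alpha G$ and $H-E$ have disjoint supports. Hence, for every set $S$ of lines,
$$|\tau_\alpha(D_SHG)|=|\tau_\alpha(D_SEG)|\le AB\delta .\tag{12}$$

**Step 1: a positive matrix controlled line by line.** Let $\Theta$ be the spectral projection of $|X|$ onto $(8,\infty)$. Put
$$X_1=\Theta X,\qquad X_0=X-X_1,\qquad H_0=X_0-M,$$
so that $\|H_0\|\le9$. Define $\Xi=(X_0G)^\perp+X_1G$. Since $X_1G\succeq\Theta$ and $X_0G\succeq|X_0|/8$,
$$\Xi\succeq\Theta+\tfrac18|X_0|^\perp\succeq\Theta+\tfrac1{64}(X_0^2)^\perp .\tag{13}$$
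Using $\Pi^\perp X_0=\Pi^\perp H_0$ and $HG=H_0G+X_1G$, we also have
$$\Xi=HG-\Pi H_0G-\Pi^\perp H_0G\Pi .\tag{14}$$

Set
$$a=\|H_0\|_{F,\alpha}^2,\qquad b=\tau_\alpha(\Theta),\qquad f=\|\Pi H_0\Pi\|_{*,\alpha},\qquad J=\tau_\alpha(\Xi).$$
Because $G$ commutes with $X_0$, we have $\Pi^\perp GM=\Pi^\perp(H_0G-GH_0)$. Multiplying by the pseudoinverse of $M$ gives $\|\Pi^\perp G\Pi\|_{F,\alpha}\le2\kappa B\sqrt a$.

Take the trace in (14). The last term has trace zero, and the middle term splits as $\Pi H_0\Pi G+\Pi H_0\Pi^\perp G$. Together with (12), this gives
$$J\le AB\delta+Bf+2\kappa Ba .\tag{15}$$

**Step 2: scaling.** Apply Lemma A.2 to $H$ with $h=B\sqrt\ell$, obtaining $D$, $S$ and $H'$. Put
$$Q=I-D_S,\qquad m=\sqrt\ell\,\|H'\|_{\mathcal L},\qquad v=\|\Pi D_S\|_{F,\alpha}^2,\qquad \Delta=AB(m+\delta).$$
Note that $QHQ=QH'Q$ and $v\le A\ell|S|$. By (10),
$$\|H'\|_{F,\alpha}^2\le2\Delta,\qquad B^2v\le2\Delta .\tag{16}$$

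Multiply (14) by $D_S$ and take the trace. By (12) and the Cauchy–Schwarz inequality,
$$\tau_\alpha(D_S\Xi)\le AB\delta+2B\sqrt{va}\le\Delta+3\sqrt{\Delta a}=:\omega .\tag{17}$$

**Step 3: there are few large singular values.** We claim that $b\lesssim\omega$. Work in one Fourier slice, with the ordinary trace and norms. Put $j=\operatorname{rank}\Theta$, $u=\operatorname{tr}(D_S\Theta)$ and $K=\Theta Q\Theta$.

On the range of $\Theta$, at most $2u$ eigenvalues of $K$ are smaller than $1/2$, and all singular values of $X_1$ exceed $8$. Thus $KX_1K$ has at least $j-4u$ singular values that are at least $2$.

On the other hand, $\Theta X_0=0$ implies
$$KX_1K=\Theta QMQ\Theta+\Theta QH'Q\Theta-\Theta D_SX_0D_S\Theta .$$
The first term has operator norm at most one. The second has at most $4\|H'\|_F^2$ singular values that are at least $1/2$. The third has nuclear norm at most $8u$, so it has at most $16u$ such values.

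Weyl's inequality gives $j\le20u+4\|H'\|_F^2$. Sum over the slices with weights $\alpha_k/n_3$. By (13), (16) and (17), we get $b\lesssim\omega$.

**Step 4: bounds for $a$, $f$ and $J$.** Write $D_SH_0=D_S\Pi^\perp X_0+D_S\Pi H_0$. By (13) and (17),
$$\|D_SH_0\|_{F,\alpha}^2\le128\,\omega+162\,v\lesssim\omega .$$
The matrix $QH_0Q=QH'Q-QX_1Q$ has operator norm at most $9$, and its second term has weighted rank at most $b$. By (11),
$$\|QH_0Q\|_{F,\alpha}^2\le2\Delta+81b\lesssim\omega .$$
Since $H_0=QH_0Q+D_SH_0+QH_0D_S$, it follows that $a\lesssim\Delta+\sqrt{\Delta a}$. Therefore
$$a\lesssim\Delta,\qquad b\lesssim\Delta .$$

Compress the same decomposition by $\Pi$. Each of the last two terms then has weighted nuclear norm at most $\sqrt{va}$. By (6) and (11), the first has weighted nuclear norm at most $2Am+9b$. Hence $f\lesssim\Delta$, and (15) gives
$$J\lesssim\kappa B\Delta .$$

**Step 5: closing the estimate.** We have
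$$H_0=X_0^\perp+\Pi H_0+\Pi^\perp H_0\Pi .$$
The relation $\pm X_0\preceq|X_0|$ and (13) give $\|X_0^\perp\|_*\le8J$. Also,
$$\|\Pi^\perp D\Pi\|_F=\|\Pi^\perp(I-D)\Pi\|_F\le\sqrt v .$$
It follows that $\|(DH_0D)^\perp\|_*\le8J+2\sqrt{va}$.

Now $H'=DH_0D+DX_1D$, and the second term has rank at most $b$. By (11),
$$\|H'^\perp\|_*\le8J+2\sqrt{va}+\sqrt b\,\|H'\|_F\lesssim\kappa B\Delta .$$

The matrix $H'-DED$ vanishes on $\Omega$, so Lemma A.1 applies to it. Since $\sqrt\ell\le\eta$,
$$m\le\eta\big(\|H'^\perp\|_*+\delta\big)+\sqrt\ell\,\delta\le C\eta\kappa AB^2(m+\delta).$$
Condition (4) makes the last coefficient at most $1/9$. Thus $m\le\delta/8$, and (5) gives
$$\|H'\|_F\le\tfrac12\sqrt{n/\ell}\;\epsilon\le\tfrac12\sqrt\ell<h .$$
Every line in $S$ has norm exactly $h$, so $S$ is empty. Hence $H'=H$, and the theorem follows. ∎

## APPENDIX C: PROOFS OF THEOREMS III.2 AND III.3

Normalize $\sigma_{\max}=1$, so that $\|\mathcal M\|_F^2\le r$. Put $d=pnn_3$. We first construct a completion that occupies few Fourier slices.

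**Lemma C.1.** Let
$$s=\min\{n_3,\ CL(pn_3+L)\},\qquad r'=\min\{n,\ \lceil C(d+L)\rceil\}.$$
With probability at least $0.9$, there is a completion with at most $8s$ nonzero Fourier slices, each of rank at most $r'$, such that
$$\sum_{k,i}(\sigma_i^k)^2\lesssim\frac{n_3^2\,npr}{sr'} .\tag{18}$$

*Proof.* By the Chernoff and Markov inequalities, the following hold together with probability at least $0.9$, for an absolute constant $C'$:

- every tube contains at most $w=C'(pn_3+L)$ observed entries;
- every horizontal slice contains at most $d'=C'(d+L)$ observed entries;
- $\|P_\Omega\mathcal M\|_F^2\le20pr$.

Fix such a mask, and take $C$ large compared with $C'$.

Select each frequency independently with probability $s/n_3$. For a given tube, let $\phi_k$ be the $k$th Fourier character restricted to the observed positions. Then $\|\phi_k\|^2\le w$ and $\sum_k\phi_k\phi_k^*=n_3I$.

If $s<n_3$, the matrix Chernoff inequality [27] shows that the sum over the selected frequencies fails to dominate $(s/2)I$ with probability at most $we^{-s/(8w)}$. If $s=n_3$, it never fails. Hence some selection of at most $4s$ frequencies works for all tubes.

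Interpolate each tube by the minimum norm combination of the selected characters, and take the real part. This gives a completion with at most $8s$ nonzero slices and squared norm at most $(2n_3/s)\|P_\Omega\mathcal M\|_F^2$. If $r'=n$, the construction is finished.

Otherwise, let $I_i$ be the set of tubes in horizontal slice $i$ that contain an observation. Then $|I_i|\le d'\le r'/16$. By the Gaussian singular value bounds of [28], there is a real $n\times r'$ matrix $W$ such that $\|W\|\le3\sqrt n$ and each row submatrix $W_{I_i}$ has smallest singular value at least $\sqrt{r'}/2$.

In every frontal slice, replace the $i$th row $x$ by $WW_{I_i}^\dagger x_{I_i}$. This preserves the observations and commutes with the Fourier transform. It reduces each rank to at most $r'$ and multiplies the squared norm by at most $36n/r'$. Parseval's identity gives (18). ∎

**Proof of Theorem III.2.** Take $\psi(x)=x$. Let $\varphi'$ equal $A$ on $[0,r]$, decrease linearly to $1$ on $[r,2r]$, and equal $1$ afterwards. Then $\Phi(\mathcal M)=An_3r$ and $\varphi(x)\le2Ar+x$.

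For the completion in Lemma C.1, the Cauchy–Schwarz inequality gives
$$\Phi(\mathcal X)\le16sAr+\Big(8sr'\sum_{k,i}(\sigma_i^k)^2\Big)^{1/2}\le16sAr+Cn_3r\sqrt\xi .$$
The hypotheses imply $s\le n_3/32$ and $C\sqrt\xi<A/2$. Thus $\Phi(\mathcal X)<\Phi(\mathcal M)$. A global minimizer exists by coercivity, and it differs from $\mathcal M$. ∎

**Proof of Theorem III.3.** Define
$$\Gamma(x)=x^{1-q\nu/2}\max\Big\{\frac rn,\ \frac1{xn_3}\Big\}^{1-\nu}.$$
This is the maximum of two power functions with exponents at least $1/\gamma$, and $\Gamma(\xi_\star)=1$. Therefore
$$\Gamma(x)\le(x/\xi_\star)^{1/\gamma}\ \text{ for }x\le\xi_\star,\qquad \Gamma(x)\ge(x/\xi_\star)^{1/\gamma}\ \text{ for }x\ge\xi_\star .\tag{19}$$

*Part (ii).* Since $\xi\ge1$, we have $d\ge1$. The parameters of Lemma C.1 satisfy
$$sr'\ge d,\qquad s\lesssim L^2d/\min\{n,d\},\qquad r'\lesssim L\min\{n,d\}.$$
By (18), the mean square of the $8sr'$ possible singular values is $O(1/\xi)$. Jensen's inequality gives
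$$\Phi_{q,\nu}(\mathcal X)\lesssim s\,r'^{\,\nu}\,\xi^{-q\nu/2}.$$
On the other hand, $\Phi_{q,\nu}(\mathcal M)\ge n_3r^\nu/\kappa$. Using $d=\xi rn_3$, the ratio of the two penalties is at most $C\kappa L^3\Gamma(\xi)$. By (19), this is at most $1/2$ when $C_0$ is large.

*Part (i).* Work on the event of Lemma A.1, and let $\mathcal X\ne\mathcal M$ be a completion. We show that any loss in its leading singular values forces a much larger gain in its tail.

Apply Lemma A.2 to $X-M$ with $h=\sqrt\ell$, and put $t=\|H'^\perp\|_*$. Lemma A.1, (6) and (10) give $t>0$ and
$$\ell|S|+\|H'\|_F^2+\|\Pi H'\Pi\|_*\lesssim\eta t .$$

Let $X'=DXD$. In each slice, its singular values are at most those of $X$. Write $X'=M+H''$, where $H''=H'+(DMD-M)$. The bounds $\|(I-D)\Pi\|_F^2\le\ell|S|$ and $\|\Pi-\Pi D\Pi\|_*\le\ell|S|$ imply
$$\|DMD-M\|_F^2+\|\Pi(DMD-M)\Pi\|_*+\|(DMD)^\perp\|_*\lesssim\ell|S| .$$
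For small $\eta$, it follows that
$$\|H''\|_F^2\lesssim\eta t,\qquad \|\Pi H''\Pi\|_*\lesssim\eta t,\qquad \|H''^\perp\|_*\ge t/2 .\tag{20}$$

Let $\theta=C_1\eta$, where $C_1$ is a large absolute constant. The hypothesis ensures that $\theta\le1/\kappa$. Define the deficit and the surplus of slice $k$ by
$$u_k=\sum_{i\le r}\big(\sigma_i^k(\mathcal M)-\sigma_i^k(\mathcal X)\big)_+,\qquad w_k=\sum_{i>r}\min\{\sigma_i^k(\mathcal X),\theta\}.$$
Compression does not increase singular values. Mirsky's inequality [26] therefore gives
$$\frac2{n_3}\sum_ku_k\le\|\Pi H''\Pi\|_*\lesssim\eta t .\tag{21}$$

To bound the surplus, put $T=\Pi X'\Pi$, $F=\Pi^\perp H''\Pi$ and $Z=H''^\perp$. We have $\|X'\|_*\ge\|T\|_*+\|Z\|_*$ and
$$X'\preceq T+\frac2\theta F^*F+Z+\frac\theta2\Pi^\perp .$$
The trace of the positive part is monotone and subadditive, and $(x-\theta/2)_+\le x^2/(2\theta)$. Hence
$$\tau(X'-\theta)_+\le\tau(T-\theta)_++\frac2\theta\|H''\|_F^2 .$$

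A dilation $Y$ has symmetric spectrum, so $\tau\min\{|Y|,\theta\}=\|Y\|_*-2\tau(Y-\theta)_+$. Mirsky's inequality and $\theta\le\sigma_{\min}$ also give $\tau\min\{|T|,\theta\}\ge2r\theta-\|\Pi H''\Pi\|_*$. Combining these facts with (20),
$$\frac2{n_3}\sum_kw_k\ge\tau\min\{|X'|,\theta\}-2r\theta\ge\|Z\|_*-\|\Pi H''\Pi\|_*-\frac4\theta\|H''\|_F^2\ge\frac t4 .$$
Together with (21), and for $C_1$ large, this proves
$$\sum_ku_k\le\theta\sum_kw_k,\qquad \sum_kw_k>0 .\tag{22}$$

Since $\sum_ku_k\le rn_3$, we may scale all $w_k$ down so that $\sum_kw_k\le rn_3/\theta$ while keeping (22). Put $\zeta=\theta^{-2}$ and $x_k=\theta^{q-1}w_k$. Then
$$x_k\le\sum_{i>r}\sigma_i^k(\mathcal X)^q,\qquad x_k\le\bar x:=\theta^q\min\{n,\ rn_3\zeta\}.$$

Define
$$y_k=\sum_{i\le r}\sigma_i^k(\mathcal M)^q\in[r/\kappa,\,r],\qquad y_k^-=\sum_{i\le r}\min\{\sigma_i^k(\mathcal M),\sigma_i^k(\mathcal X)\}^q .$$
For $0\le x\le y$ and an exponent $\chi\in(0,1]$, we have $x^\chi\ge y^{\chi-1}x$. Applying this with $\chi=q$ and then with $\chi=\nu$ gives
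$$y_k-y_k^-\le\kappa u_k,\qquad (y_k^-)^\nu\ge y_k^\nu-\kappa^2r^{\nu-1}u_k .$$
By concavity, $(y_k^-+x_k)^\nu\ge(y_k^-)^\nu+\nu(r+\bar x)^{\nu-1}x_k$. Summing over $k$ and using (22),
$$\Phi_{q,\nu}(\mathcal X)-\Phi_{q,\nu}(\mathcal M)\ge\Big(\nu(r+\bar x)^{\nu-1}\theta^{q-1}-\kappa^2r^{\nu-1}\theta\Big)\sum_kw_k .$$

The right side is positive if $\theta^{2-q}(1+\bar x/r)^{1-\nu}<\nu/\kappa^2$. Now $\zeta=c\xi/(\mu L^5)\ge cC_0\kappa^{2\gamma}\xi_\star$ and $\xi_\star\ge1$. By (19),
$$\theta^{2-q}(1+\bar x/r)^{1-\nu}\le\zeta^{-1/\gamma}+\frac1{\Gamma(\zeta)}\le2(\xi_\star/\zeta)^{1/\gamma}<\frac\nu{\kappa^2}$$
when $C_0$ is large. Every completion other than $\mathcal M$ therefore has a strictly larger penalty. ∎

## REFERENCES

[1] Q. Yu, "Efficient recovery of low rank tensor via triple nonconvex nonsmooth rank minimization," arXiv:2205.05811, 2022.

[2] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, 2011.

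[3] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," *IEEE Trans. Signal Process.*, 2017.

[4] C. Lu, J. Feng, Z. Lin, and S. Yan, "Exact low tubal rank tensor recovery from Gaussian measurements," *IJCAI*, 2018.

[5] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[6] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[7] C. Lu, J. Tang, S. Yan, and Z. Lin, "Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm," *IEEE Trans. Image Process.*, 2016.

[8] H. Zhang et al., "Efficient recovery of low-rank matrix via double nonconvex nonsmooth rank minimization," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019.

[9] M.-C. Yue and A. M.-C. So, "A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, 2016.

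[10] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, 2015.

[11] H. Gui, J. Han, and Q. Gu, "Towards faster rates and oracle property for low-rank matrix estimation," *ICML*, 2016.

[12] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," *NeurIPS*, 2016.

[13] J. Chen and X. Li, "Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA," *J. Mach. Learn. Res.*, 2019.

[14] Y. Cheng and R. Ge, "Non-convex matrix completion against a semi-random adversary," *COLT*, 2018.

[15] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[16] E. Agyei-Kodie, L. Huang, S. Li, and X. Liang, "Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing," arXiv:2609.37865.

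[17] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[18] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[19] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, 1995.

[20] E. J. Candès and Y. Plan, "Matrix completion with noise," *Proc. IEEE*, 2010.

[21] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[22] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," *COLT*, 2012.

[23] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[24] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, 1964.

[25] M. B. Cohen et al., "Uniform sampling for matrix approximation," *ITCS*, 2015.

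[26] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[27] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[28] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
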